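# Fitting Continuous Fuzzy Sets to Possibilistic Logic Programs Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In possibilistic logic programming with fuzzy unification, the degree to which a program entails a goal depends on a context, which gives a membership function to each propositional variable. We study the inverse problem: given finitely many programs over a common set of variables, and bounds on their entailment degrees, is there a context that meets the bounds? We prove that the problem is (i) $\Sigma^p_2$-complete for finite domains and decidable for trapezoids; (ii) $\Sigma^0_1$-complete for piecewise linear fuzzy intervals with no bound on the number of pieces; and (iii) $\Sigma^1_1$-complete for continuous fuzzy intervals on compact domains. The last two lower bounds need only weights equal to 1, rules with one premise, and at most two variables per sort, the number of sorts being unbounded. For these two classes, no effective calculus derives exactly the valid implications between entailment statements.

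## 1 INTRODUCTION

A knowledge base with vague terms has two parts: the rules, and the fuzzy sets that give meaning to the terms. The language PGL of [Alsinet and Godo, 2000] keeps them apart. A program is a set of Horn rules of Gödel logic weighted by necessity degrees. A *context* supplies a domain for each sort and a fuzzy set for each propositional variable. Once the context is fixed, variables of the same sort, such as *John is young* and *John is about 16*, can be partially matched, and each goal $q$ has a maximum degree of entailment $\|q\|_P$ from a program $P$.

An expert, however, may know which conclusions should follow from which premises without knowing the membership functions. Our first aim is to determine whether a context can be found from such knowledge. The input is a finite list of requirements $\|q\|_P\ge\alpha$ or $\|q\|_P<\alpha$, and we ask whether one context satisfies them all. We have not found this question in the literature.

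The language is propositional and its connectives use only the order of the truth values, so one would expect a finite search to suffice. It does for finite domains. But the answer changes with the fuzzy sets that are admitted:

| Contexts | Existence of a suitable context |
|---|---|
| finite, or unrestricted | $\Sigma^p_2$-complete |
| trapezoidal | $\Sigma^p_2$-hard and in PSPACE |
| piecewise linear fuzzy intervals | $\Sigma^0_1$-complete |
| continuous fuzzy intervals | $\Sigma^1_1$-complete |

The piecewise linear case is thus equivalent to the halting problem, and the continuous case lies outside the arithmetical hierarchy. We do not determine the exact complexity for trapezoids.

Our second aim concerns proof systems. For $p,p'$ of the same sort, the matching degree used by Alsinet and Godo is $\|p'\|_{\{(p,1)\}}$. Their unification rule therefore says that, in every context, two entailment statements imply a third. One may ask for a calculus of all such implications, which would let us reason about a partly known context. We show that none exists for piecewise linear or for continuous fuzzy intervals.

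Section 2 recalls the semantics and defines the problem. Section 3 treats the decidable cases. Section 4 translates inequalities between unknown increasing maps into entailment statements, and Section 5 uses the translation to prove the main theorems. Section 6 discusses related work.

## 2 PROGRAMS, CONTEXTS AND SPECIFICATIONS

We use the sorted semantics of [Alsinet and Godo, 2000, Section 5]. Every propositional variable has a sort. A *clause* is a pair $(\varphi,\beta)$, where $\beta\in[0,1]$ is rational and $\varphi$ is a rule $p_1\wedge\dots\wedge p_k\to p$ or a fact $p$. In both cases $p$ is the *head*. A *program* is a finite set of clauses.

**Definition 1 (Context)** *A context assigns a non-empty domain $U_\sigma$ to each sort $\sigma$, and to each variable $p$ of sort $\sigma$ a function $\mu_p:U_\sigma\to[0,1]$ that takes the values 0 and 1. We call it*

- *finite, if all domains are finite;*
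- *gradual, if every $\mu_p$ is onto $[0,1]$;*
- *continuous, if the domains are compact real intervals and every $\mu_p$ is continuous with intervals as cuts;*
- *polygonal, if it is continuous and every $\mu_p$ consists of finitely many linear pieces;*
- *trapezoidal, if it is continuous and every $\mu_p$ is the restriction of a trapezoid to its domain.*

Continuous contexts are gradual. After rescaling, we may take all their domains to be $[0,1]$.

An *interpretation* $I$ in a context chooses one element $u_\sigma\in U_\sigma$ for each sort, and $I(p)=\mu_p(u_\sigma)$. Conjunction is the minimum, and the empty body of a fact has value 1. The value $I(\varphi\to p)$ is 1 if $I(\varphi)\le I(p)$, and is $I(p)$ otherwise. Hence

$$I(\varphi\to p)\ge t\quad\text{iff}\quad I(p)\ge\min(t,I(\varphi)).\tag{1}$$

A *model* of $(\varphi,\beta)$ is a map $\pi$ from interpretations to $[0,1]$ that takes the value 1 and satisfies $\pi(I)\le\max(1-\beta,I(\varphi))$ for all $I$. This inequality says that $\varphi$ has necessity at least $\beta$. We write $P\models(q,\alpha)$ if every model of $P$ is a model of $(q,\alpha)$. The greatest such $\alpha$ is $\|q\|_P$. Weights equal to 1 are omitted, so $P\models q$ means $\|q\|_P=1$.

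Put $\pi_P(I)=\min_{(\varphi,\beta)\in P}\max(1-\beta,I(\varphi))$.

**Proposition 1** *Fix a context.*

*(a) $P\not\models(q,\alpha)$ iff there are interpretations $I_0,I$ with $\pi_P(I_0)=1$ and $\pi_P(I)>\max(1-\alpha,I(q))$.*

*(b) Suppose that all weights in $P$ are 1 and that at most one variable of each sort is a head. Then $P\not\models q$ iff there are $I$ and $t\in(0,1]$ such that $I(q)<t$, $I(p)\ge t$ for every fact $p$, and $I(p)\ge\min(t,I(\varphi))$ for every rule $\varphi\to p$.*

*Proof:* The models of $P$ are the maps $\pi\le\pi_P$ that take the value 1. If there is one, then $\pi_P$ is the greatest, which gives (a). In (b), we obtain $I_0$ by giving every head the value 1. The remaining condition is $\pi_P(I)\ge t>I(q)$ for some $t$, and (1) applies. □

We call a pair $(I,t)$ as in (b) a *counterexample*. The programs in the proofs of our lower bounds all satisfy the hypothesis of (b).

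**Definition 2 (Specification)** *A specification is a finite set of positive requirements $P\models(q,\alpha)$ and negative requirements $P\not\models(q,\alpha)$, with $\alpha$ rational. The programs, goals and bounds may differ between requirements. A context realizes the specification if all requirements hold in it.*

*A specification is simple if all weights and bounds are 1, exactly one requirement is negative, each sort has at most two variables, and each program consists of one fact and of rules with one premise.*

The sorts and variables are part of the input. A specification with exactly one negative requirement is unrealizable in a class of contexts precisely when an implication between entailment statements is valid in that class.

**Example 1** *Let $a,b$ have one sort and $a',b'$ another. Consider the implication*

$$\{a',\ b'\to b\}\models a\quad\text{and}\quad\{a\}\models b\qquad\Longrightarrow\qquad\{a'\}\models b'.$$

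*It is valid in gradual contexts. Given an element of the second domain, choose one of the first with $I(b)=I(b')$. The hypotheses then give $I(a')\le I(a)\le I(b)=I(b')$.*

*It fails in the finite context where $(a,b)$ takes the values $(0,0),(1,1)$ and $(a',b')$ takes the values $(0,0),(1,\frac12),(1,1)$.*

## 3 FINITE DOMAINS AND TRAPEZOIDS

**Theorem 1** *Every realizable specification has a finite realization, and realizability in finite contexts is $\Sigma^p_2$-complete. Realizability in trapezoidal contexts is $\Sigma^p_2$-hard and belongs to PSPACE.*

*Proof:* Given a realization, keep only the following domain elements:

- for each variable, two elements where it has the values 0 and 1;
- for each negative requirement, the elements chosen by the two interpretations of Proposition 1(a).

By that proposition, all requirements survive the restriction. They depend only on the relative order of the membership values, of 0 and 1, and of the numbers $1-\beta$ for the weights and bounds $\beta$ in the input. So the membership values may be replaced by rationals of polynomial length. We guess this context and the witnesses for the negative requirements, and check the positive ones in coNP.

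For trapezoids, Proposition 1(a) expresses realizability as an $\exists\forall$ sentence of polynomial length over the real field. Such sentences can be decided in polynomial space [Renegar, 1992].

For hardness, take a formula $\exists X_1\dots X_k\,\forall Y_1\dots Y_l\ \psi$ with $\psi$ in disjunctive normal form. Deciding its truth is $\Sigma_2^p$-complete [Stockmeyer, 1976]. Give each Boolean variable a sort whose propositional variables are its two literals. Add a variable $s_i$ to the sort of $X_i$, and give $q$ a sort of its own. Put

$$P^+=\{s_1,\dots,s_k\}\cup\{T\to q\mid T\text{ a term of }\psi\},$$
$$P^-=\{s_1,\dots,s_k\}\cup\{X_i\wedge\bar X_i\to q\mid i\le k\},$$

and require $P^+\models q$ and $P^-\not\models q$.

Suppose that some context realizes this, and let $(I,t)$ be a counterexample for $P^-$. Each $X_i$ has a literal of value at most $I(q)$. Choose one and declare it false. If some assignment to the $Y_i$ then falsified $\psi$, we could change $I$ on their sorts so that each false literal has value 0. Every term would have value at most $I(q)$, giving a counterexample for $P^+$. So the formula is true.

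Conversely, fix a witnessing assignment to the $X_i$, and take all domains to be $[0,1]$. Give the membership function $u$ to $q$, to each $s_i$ and to the true literal of each $X_i$. Give $1-u$ to the false literal. Give $\min(1,2u)$ to $Y_i$ and $\min(1,2-2u)$ to $\bar Y_i$.

Choosing 1 in the sorts of the $X_i$ and 0 in the sort of $q$ gives a counterexample for $P^-$. Whenever all $I(s_i)\ge t$, some term of $\psi$ has value at least $t$, because each $Y_i$ has a literal of value 1. Hence $P^+\models q$. This realization is trapezoidal, and the first part of the proof gives a finite one. □

## 4 ENTAILMENTS AS INEQUALITIES BETWEEN MAPS

A sort with two variables relates one truth value to another, and rules connect such relations in series. We want to use them as unknown functions, and there are three obstacles. The relations need not be functional. A sort has only one value in each interpretation, so it cannot be applied to two arguments. Finally, by (1), a rule transmits a value only up to the level $t$.

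We remove the first two obstacles by forcing several sorts to agree. We avoid the third by using maps that never increase their argument.

**Definition 3 (Action, condition)** *An action of a finite alphabet interprets each letter $g$ as a strictly increasing map $g:[0,1]\to[0,1]$ with $g(t)\le t$ for all $t$. Words denote compositions, so $gh(t)=g(h(t))$, and the empty word $\varepsilon$ denotes the identity. We say that $g$ moves $t$ if $g(t)<t$.*

*A condition is a non-empty finite disjunction $\bigvee_i v_i\le w_i$ of inequalities between words. It holds if for every $t$ there is an $i$ with $v_i(t)\le w_i(t)$.*

The maps of an action need not be continuous or onto.

A *link* is a sort $\sigma$ with two variables $a_\sigma,b_\sigma$, labelled by a letter. For each letter $g$ we start with two links labelled $g$, and call the variables of the first one $a_g,b_g$. We also use variables $s$ and $q$, each of its own sort.

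For a condition $C$, the program $P_C$ consists of the fact $s$ and one chain of rules for each disjunct $v\le w$. Write $w=g_k\cdots g_1$ and $v=h_l\cdots h_1$. Take new links $\sigma_i$ labelled $g_i$ and $\tau_i$ labelled $h_i$. The chain is

$$s\to a_{\sigma_1},\quad b_{\sigma_1}\to a_{\sigma_2},\quad\dots,\quad b_{\sigma_k}\to b_{\tau_l},\quad a_{\tau_l}\to b_{\tau_{l-1}},\quad\dots,\quad a_{\tau_1}\to q.$$

It crosses $\sigma_1,\dots,\sigma_k$ from $a$ to $b$, and then $\tau_l,\dots,\tau_1$ from $b$ to $a$. An empty word contributes no links.

For a finite set $\Phi$ of conditions, the specification $S(\Phi)$ consists of:

**(S1)** $\{a_\sigma,\ b_\sigma\to b_\tau\}\models a_\tau$, for all distinct links $\sigma,\tau$ with the same label;

**(S2)** $\{b_g\}\models a_g$, for every letter $g$;

**(S3)** $P_C\models q$, for every $C\in\Phi$.

For distinct letters $o,j,x$ we shall also use the requirements

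**(N)** $\{a_o\}\not\models b_o$;

**(L)** $\{a_j,\ b_j\to b_x,\ a_x\to b_x\}\models b_x$.

**Proposition 2** *Every gradual context realizing $S(\Phi)$ determines an action satisfying $\Phi$. If (N) holds in the context, then $o$ moves some point. If (L) holds, then for every $t$ moved by $x$ there is an $n$ with $x^n(t)<j(t)$.*

*Proof:* Let $\sigma,\tau$ be distinct links labelled $g$. By (S1),

$$\mu_{b_\sigma}(u)\le\mu_{b_\tau}(u')\quad\text{implies}\quad\mu_{a_\sigma}(u)\le\mu_{a_\tau}(u'),$$

since otherwise $u,u'$ and $t=\mu_{a_\sigma}(u)$ would give a counterexample. Exchanging $\sigma$ and $\tau$, we see that equal $b$-values in the two links force equal $a$-values.

There are at least two links labelled $g$, and each attains every $b$-value. Hence there is one non-decreasing map $g^*:[0,1]\to[0,1]$ with

$$\mu_{a_\sigma}=g^*\circ\mu_{b_\sigma}\quad\text{for every link $\sigma$ labelled }g.$$

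This map is onto, because $\mu_{a_\sigma}$ is, and so it is continuous. By (S2), $g^*(z)\ge z$ for all $z$. Define $g(t)=\min\{z\mid g^*(z)\ge t\}$. Then

$$g^*(g(t))=t,\qquad\text{and}\qquad z<g(t)\ \text{ implies }\ g^*(z)<t.\tag{2}$$

The map $g$ is strictly increasing and $g(t)\le t$, so we have an action.

Suppose that $C\in\Phi$ fails at $t$. Then $w(t)<v(t)\le t$ for every disjunct $v\le w$. We build a counterexample for $P_C$, starting with $I(s)=t$. In each chain, choose $I(b_{\sigma_i})=g_i\cdots g_1(t)$. By (2), $I(a_{\sigma_i})=g_{i-1}\cdots g_1(t)$. Next, for $i=l,\dots,1$, give $b_{\tau_i}$ the value of the body of the rule with that head.

The value entering this second half of the chain is $w(t)<h_l\cdots h_1(t)$. Repeated use of (2) gives $I(a_{\tau_i})<h_{i-1}\cdots h_1(t)$. Thus the last body of every chain has value less than $t$. Let $I(q)$ be the largest of these values. Every rule now has value 1 and $I(q)<t$, contrary to (S3).

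If (N) holds, then $z<o^*(z)$ for some $z$. For $t=o^*(z)$ we get $o(t)\le z<t$.

Finally, assume (L). Then

$$x^*(z)\le z\quad\text{implies}\quad j^*(z)\le z,\tag{3}$$

since otherwise $I(b_j)=I(b_x)=z$ and the level $j^*(z)$ would give a counterexample. Let $x$ move $t$, and put $z=\inf_n x^n(t)<t$. For every $n$ we have $x^*(z)\le x^*(x^{n+1}(t))=x^n(t)$, so $x^*(z)\le z$. By (3), $j^*(z)\le z<t=j^*(j(t))$. Therefore $z<j(t)$, and some $x^n(t)$ is less than $j(t)$. □

**Proposition 3** *Suppose that an action by homeomorphisms of $[0,1]$ satisfies $\Phi$. Take all domains to be $[0,1]$. Let $\mu_s$, $\mu_q$ and all $\mu_{a_\sigma}$ be the identity, and let $\mu_{b_\sigma}=g$ when $\sigma$ is labelled $g$. This continuous context realizes $S(\Phi)$. It satisfies (N) if $o$ moves some point, and (L) if $x$ moves every point of $(0,1)$.*

*Proof:* Requirements (S2) and (N) are immediate. For the others, suppose that $(I,t)$ is a counterexample.

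For (S1), we have $I(b_\sigma)\ge g(t)$. Hence $I(b_\tau)\ge\min(t,g(t))=g(t)$, and so $I(a_\tau)\ge t$, a contradiction.

For (S3), choose a disjunct with $v(t)\le w(t)$ and follow its chain. In the first half we obtain $I(b_{\sigma_i})\ge g_i\cdots g_1(t)$. Since $w(t)\ge v(t)$, in the second half we obtain $I(b_{\tau_i})\ge h_i\cdots h_1(t)$ and $I(a_{\tau_i})\ge h_{i-1}\cdots h_1(t)$. All these bounds are at most $t$, so the minimum in (1) does not weaken them. The last rule gives $I(q)\ge t$, a contradiction.

For (L), put $z=I(b_x)$. The fact and the first rule give $0<j(t)\le z<t$. Hence $I(a_x)=x^{-1}(z)>z$, and the second rule gives $z\ge\min(t,x^{-1}(z))>z$. □

In none of these programs does the head of a rule occur in a body. Values pass from one rule to the next only through the sharing of sorts.

## 5 ADDING COUNTERS

### 5.1 RUNS AS ACTIONS

A *machine* has two counters, finitely many states, and a finite set $E$ of transitions. A transition has a source state, a target state, and an operation on one counter: increment it, decrement it if it is positive, or test that it is zero. No transition enters the initial state and exactly one, called $o$, leaves it. No transition leaves the accepting state.

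Runs start in the initial state with both counters zero. A run is *full* if it is infinite or ends in the accepting state.

We use the alphabet $E\cup\{x,y,c_1,c_2\}$. A point $t$ will represent an instant, and $x(t)$ the next instant. The transition taken at $t$ will move $t$. The value $\kappa$ of counter $r$ will be recorded by the equation $c_r(t)=y^\kappa(t)$.

Write $[e]\,C$ for the condition $(\varepsilon\le e)\vee C$, which says that $C$ holds at every point moved by $e$. Write $[e]\,v=w$ for the two conditions $[e]\,v\le w$ and $[e]\,w\le v$. For a machine $M$, the set $\Phi_M$ contains the following, for all $e\in E$ and $r\in\{1,2\}$:

**(M1)** $y\le e$, $\quad ey\le ye$, $\quad[e]\,xy=yx$.

**(M2)** $[e]\bigvee_{e'}e'x\le xe$, if the target of $e$ is not accepting. Here $e'$ ranges over the transitions leaving that target. If there are none, the condition is $\varepsilon\le e$.

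**(M3)** $[e]\,c_rx=xyc_r$, if $e$ increments counter $r$; $\quad[e]\,yc_rx=xc_r$, if $e$ decrements it; $\quad[e]\,c_rx=xc_r$ otherwise.

**(M4)** $[e]\,\varepsilon\le c_r$, if $e=o$ or $e$ tests counter $r$.

**Proposition 4** *Let an action satisfy $\Phi_M$, let $o$ move $t_0$, and put $t_n=x^n(t_0)$. Then $M$ has a full run $e_0,e_1,\dots$ in which each $e_n$ moves $t_n$.*

*Proof:* If a transition $e$ moves $t$, then $ey(t)\le ye(t)<y(t)$, so $e$ moves $y(t)$. Hence it moves every $y^i(t)$, and (M1) gives

$$y^{i+1}(t)<y^i(t),\qquad xy^i(t)=y^ix(t),\qquad yx(t)<x(t).\tag{4}$$

We construct the run by induction. Assume that $e_0,\dots,e_{n-1}$ is a run ending at the source of $e_n$ with counter values $\kappa_1,\kappa_2$. Assume also that $e_n$ moves $t_n$ and that $c_r(t_n)=y^{\kappa_r}(t_n)$ for $r=1,2$. For $n=0$ this holds with $e_0=o$, by (M4).

If $e_n$ tests counter $r$, then (M4) gives $t_n\le y^{\kappa_r}(t_n)$. So $\kappa_r=0$ by (4).

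If $e_n$ decrements counter $r$, then (M3) and (4) give

$$y^{\kappa_r}(t_{n+1})=yc_r(t_{n+1})\le y(t_{n+1})<t_{n+1}.$$

So $\kappa_r>0$, and $c_r(t_{n+1})=y^{\kappa_r-1}(t_{n+1})$ because $y$ is injective.

Thus $e_n$ can be executed. For a counter that is incremented or unchanged, (M3) and (4) give $c_r(t_{n+1})=y^{\kappa_r+1}(t_{n+1})$ or $c_r(t_{n+1})=y^{\kappa_r}(t_{n+1})$, respectively.

If the target of $e_n$ is accepting, we stop. Otherwise (M2) supplies a transition $e_{n+1}$ leaving it with $e_{n+1}(t_{n+1})\le xe_n(t_n)<t_{n+1}$. □

**Proposition 5** *If $M$ has a full run, then $\Phi_M$ is satisfied by an action by homeomorphisms in which $o$ moves some point and $x$ moves every point of $(0,1)$. If the run is finite, the maps can be taken piecewise linear with finitely many vertices, all rational.*

*Proof:* Let the run be $(e_n)_{n<N}$, where $1\le N\le\infty$. Let $\kappa_r(n)$ be the value of counter $r$ after $n$ steps.

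Let $x$ be the piecewise linear map with vertices $(0,0),(\frac12,\frac18),(1,1)$. The intervals $B_n=4^{-n}\cdot(\frac14,\frac12)$ have disjoint closures, and $x(B_n)=B_{n+1}$. Let $\eta_0$ be the piecewise linear homeomorphism of $\overline{B_0}$ with vertices $(\frac14,\frac14),(\frac38,\frac5{16}),(\frac12,\frac12)$. Put $\eta_n=x^n\eta_0x^{-n}$ on $\overline{B_n}$. Then $\eta_n(t)<t$ on $B_n$, and

$$x\eta_n=\eta_{n+1}x\quad\text{on }B_n.\tag{5}$$

For each integer $n$ with $0\le n\le N$, define $y=\eta_n$ and $c_r=\eta_n^{\kappa_r(n)}$ on $B_n$. For each transition $e$, define $e=\eta_n$ on those $B_n$ with $e_n=e$. Let these maps be the identity elsewhere. They are increasing bijections of $[0,1]$, hence homeomorphisms. They have finitely many vertices, all rational, when $N$ is finite.

Clearly $y\le e$ and $ey=ye$. The other conditions for $e$ concern only the points of the $B_n$ with $e_n=e$. There, (5) gives $xy=yx$ and (M3). It also gives (M2), with $e'=e_{n+1}$, which exists because the run is full. In the cases covered by (M4) we have $\kappa_r(n)=0$, so $c_r$ is the identity on $B_n$. □

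### 5.2 POLYGONAL CONTEXTS

Let $S_M$ be the simple specification consisting of $S(\Phi_M)$ and (N). Say that a deterministic machine *rejects* if its run gets stuck in a non-accepting state. Propositions 2–5 give, for deterministic $M$:

- If $M$ accepts, then $S_M$ has a polygonal realization with rational vertices.
- If $M$ runs forever, then $S_M$ has a continuous realization.
- If $M$ rejects, then $S_M$ has no gradual realization.

We use the fact that a Turing machine can be effectively converted into a deterministic two-counter machine with the same outcome [Minsky, 1967].

**Theorem 2** *(a) Realizability is undecidable in every class of gradual contexts that includes the polygonal contexts with rational vertices. (b) Realizability in polygonal contexts is $\Sigma^0_1$-complete. Both statements hold for simple specifications.*

*Proof:* (a) A decision procedure would recursively separate the accepting machines from the rejecting ones, which is impossible.

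(b) For each $k$, the existence of a realization with at most $k$ pieces per membership function is a sentence about the real field, and is decidable by Tarski's theorem. Searching through all $k$ shows that the problem is in $\Sigma^0_1$.

For hardness, let $T$ be a Turing machine. By the recursion theorem, we can compute a deterministic machine $M$ that interleaves two tasks: running $T$, and searching for a polygonal realization of its own specification $S_M$. It accepts if $T$ halts first, and rejects if the search succeeds first.

It cannot reject, for then $S_M$ would have a polygonal realization but no gradual one. So if $T$ halts, then $M$ accepts and $S_M$ has a polygonal realization. If $T$ does not halt, the search never succeeds and $S_M$ has none. □

**Corollary 1** *There is no computable bound, in terms of the size of a polygonally realizable specification, on the number of pieces needed to realize it. Some simple specification has a continuous realization but no polygonal one.*

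*Proof:* A computable bound would make the search in (b) a decision procedure. For the second claim, take a machine $T$ that does not halt. The resulting $M$ runs forever. □

### 5.3 CONTINUOUS CONTEXTS

We have not yet used requirement (L). It exploits the completeness of the truth scale, and will force an event to occur infinitely often.

Given $R\subseteq E$, call a run *recurrent* if it uses transitions of $R$ infinitely often. It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation that visits its first instruction infinitely often [Alur and Henzinger, 1994]. To put such a machine in our format, simulate a non-zero test by a decrement followed by an increment, prefix a zero test $o$, and add an isolated accepting state. Let $R$ consist of the transitions leaving the old initial state.

**Theorem 3** *Realizability in continuous contexts is $\Sigma^1_1$-complete. Hardness holds for simple specifications.*

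*Proof:* **Membership.** Code a continuous context by the values of its membership functions at the rationals of $[0,1]$. Being such a code is an arithmetical property.

For rational $t\in(0,1]$, the condition $\pi_P(I)\ge t$ is a finite system of non-strict inequalities between continuous functions. Indeed, by (1), it says that $I(p)\ge\min(t,I(\varphi))$ for every clause with body $\varphi$, head $p$ and weight greater than $1-t$. By compactness, such a system is solvable iff for every $n$ some rational point satisfies it within $1/n$. This is arithmetical in the code.

By Proposition 1(a), $P\not\models(q,\alpha)$ iff $\pi_P(I)\ge1$ is solvable and, for some rationals $1-\alpha\le t'<t\le1$, so is the system $\pi_P(I)\ge t$, $I(q)\le t'$. Each requirement is therefore arithmetical in the code, and realizability is $\Sigma^1_1$.

**The reduction.** Given $M$ and $R$ as above, add two letters $j,d$. Extend $\Phi_M$ to $\Phi$ by the following conditions, for all $e\in E\setminus R$:

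**(M5)** $x\le e$, $\quad[e]\,d\le x$, $\quad[e]\,j\le dj$.

Let $S$ consist of $S(\Phi)$, (N) and (L). This specification is simple. We show that a gradual realization yields a recurrent run, and that a recurrent run yields a continuous realization.

**From a realization to a run.** Propositions 2 and 4 give an action and a full run in which $e_n$ moves $t_n=x^n(t_0)$. The run is infinite, since the accepting state is isolated.

Suppose that $e_n\notin R$ for all $n\ge n_0$, and put $t=t_{n_0}$. By (M5), $x$ moves $t$. By Proposition 2, the sequence $t_n$ eventually falls below $j(t)$. Since $j(t)\le t$, there is an $n\ge n_0$ with $t_{n+1}<j(t)\le t_n$. Applying (M5) at $t$ and at $t_n$, we obtain

$$j(t)\le d(j(t))\le d(t_n)\le t_{n+1}<j(t).$$

This contradiction shows that the run is recurrent.

**From a run to a realization.** Take the action constructed in Proposition 5 from a recurrent run. It satisfies $x\le e$, because $x(B_n)$ lies below $B_n$. It remains to define $d$ and $j$. Put $Z_n=4^{-n}\cdot[\frac5{32},\frac7{32}]$, which lies strictly between $\overline{B_{n+1}}$ and $\overline{B_n}$.

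If $e_n\notin R$, let $d=x$ on $\overline{B_n}$. If $e_n\in R$, let $d$ be the identity on $Z_n$. In either case, the $n$-th piece has its domain in $4^{-n}\cdot(\frac18,\frac12]$ and its image in $4^{-n}\cdot[\frac1{16},\frac14)$.

Let $n_1<n_2<\cdots$ be the indices with $e_n\in R$, and put $n_0=-1$. For $i\ge1$, let $j$ map the convex hull of $\overline{B_{n_{i-1}+1}}\cup\dots\cup\overline{B_{n_i}}$ onto $Z_{n_i}$ by an increasing affine map.

For both $d$ and $j$, the domains of the pieces are disjoint closed intervals descending to 0, and so are their images. Fixing 0 and 1 and interpolating linearly gives two homeomorphisms. They are at most the identity, because each prescribed piece is.

Now $d=x$ on every $B_n$ with $e_n\notin R$, and $j$ sends every $B_n$ into the set of fixed points of $d$. So (M5) holds, and Proposition 3 gives a continuous realization of $S$. □

**Corollary 2 (No complete calculus)** *Consider the implications*

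$$P_1\models(q_1,\alpha_1),\ \dots,\ P_n\models(q_n,\alpha_n)\quad\Longrightarrow\quad P\models(q,\alpha).$$

*Their validity is $\Pi^p_2$-complete over finite contexts, $\Pi^0_1$-complete over polygonal contexts, and $\Pi^1_1$-complete over continuous contexts. In the last two cases, no calculus with a recursively enumerable set of theorems is sound and complete for them.*

*Proof:* Validity is unrealizability of a specification with one negative requirement. The reductions in Theorems 1–3 produce specifications of this form. □

We close with two variants of the lower bounds.

*Smooth fuzzy sets.* The hardness in Theorem 3 persists for increasing $C^\infty$ membership functions. Entailment depends only on the set of pairs $(\mu_a(u),\mu_b(u))$ in each link, so we may reparametrize the graph of each map. Since $\kappa_r(n)\le n$, each graph has $O(n^2)$ vertices with abscissa above $4^{-n}$. Its $i$-th segment from the top therefore has length $O(4^{-c\sqrt i})$ for some $c>0$. Traverse that segment over $[\frac1{i+1},\frac1i]$, using a fixed increasing smooth step function that is flat at both ends. All derivatives then tend to zero at the origin, so the parametrization is smooth. A graph with finitely many segments needs only finitely many steps.

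*A single rule base.* Give the $i$-th requirement a new variable $s_i$ of a new sort, and add $s_i$ to the body of every clause of its program $P_i$. Let $Q$ be the union of the resulting programs. By (1), $\pi_{Q\cup\{s_i\}}(I)\le\pi_{P_i}(I)$, with equality when $s_i$ has value 1 and the other new variables have value 0. So $Q\cup\{s_i\}$ and $P_i$ entail the same original goals. The lower bounds of Theorems 2 and 3 thus also hold for one rule base, with at most two premises per rule, tested on cases consisting of one fact each.

## 6 RELATED WORK

The language, the notion of context and the degree of entailment are those of [Alsinet and Godo, 2000]. The logic was later used as a basis for defeasible argumentation, first without fuzzy unification [Chesñevar et al., 2004] and then with it [Alsinet et al., 2008]. Where these works use membership functions, they take them as given. Corollary 2 concerns inference about an unknown context, and does not conflict with completeness results for a known one.

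Rules of weight 1 are closely related to the gradual rules of [Dubois and Prade, 1992]. The idea of reasoning with gradual rules through functions that modify truth values appears in [Inuiguchi et al., 2004]. In Section 4 those functions are the unknowns. Undecidability is also known for fuzzy description logics, for instance a variant with the product t-norm [Baader and Peñaloza, 2011]. That language has roles, quantifiers and arithmetic on truth values, none of which PGL has.

The closest technical precedents come from ordered algebra. Lattice-ordered groups are representable by automorphisms of chains [Holland, 1963], and their word problem is unsolvable [Glass and Gurevich, 1983]. Coding computations by permutations goes back at least to [McKenzie and Thompson, 1973], and our use of conjugate maps with disjoint supports is borrowed from this tradition. Without hypotheses, inverse-free inequalities between order-preserving maps are decidable [Colacito et al., 2021]. On the piecewise linear side, systems of equations over Thompson's group $F$ are undecidable [Elliott and Levine, 2025].

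These results make undecidability plausible once the translation of Section 4 is available. Our theorems differ from them in two respects. First, the same reduction covers every class between the rational polygonal contexts and the gradual ones. Second, the word problem and the Diophantine problem just mentioned are recursively enumerable, so neither yields Theorem 3. That theorem rests on the three clauses of (L), which express an Archimedean property.

Finally, the passage from inseparability to completeness in Theorem 2(b) is the classical argument for effectively inseparable sets [Smullyan, 1961]. The outcome resembles Trakhtenbrot's theorem, with finitely many linear pieces in the role of finitely many individuals.
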